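# A Tight Logarithmic Barrier for Private KL Divergence Minimization by Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dirichlet mechanism privatizes a histogram of $N$ records in $d$ cells with one draw from an exponential mechanism whose loss is the KL divergence. We determine how much can be gained by changing its prior, its temperature or its loss. Consider all mechanisms that make a private draw from an exponential mechanism whose loss is a sum over records, and then post-process the draw. Let $\varepsilon$ be bounded. Put $z=\min\{\lambda\varepsilon,N\varepsilon/d\}$ under $(\lambda,\varepsilon)$-Rényi differential privacy, and $z=\min\{\log(\varepsilon/\delta),N\varepsilon/d\}$ under $(\varepsilon,\delta)$-differential privacy.

We prove that, as $z\to\infty$, the best worst-case expected KL error in this class is $\Theta(d\log z/(N\varepsilon))$. It is $(1+o(1))(d-1)\log z/(N\varepsilon)$ under pure privacy, and also under the other two notions when $d\to\infty$. This holds both for releasing the empirical distribution and for estimating the population distribution. A truncated variant of the Dirichlet mechanism attains the bound. For $\lambda\le N/d$, it replaces a factor $\lambda\varepsilon$ in the error of the original mechanism by $\log(\lambda\varepsilon)$.

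## 1 Introduction

Fitting a discrete probabilistic model usually means minimizing a KL divergence. To do this privately, Ponnoprat (2023) uses the KL divergence as the loss of the exponential mechanism, with a Dirichlet base measure. Given a histogram $h$, the resulting *Dirichlet mechanism* outputs one draw from $\operatorname{Dirichlet}(rh+\alpha)$. That paper calibrates $r$ and $\alpha$ for Rényi differential privacy (RDP) and bounds the KL error of the draw.

This approach becomes expensive at high Rényi orders, which are the orders used to obtain $(\varepsilon,\delta)$-differential privacy with a small $\delta$. For example, suppose that all $N$ records lie in one cell. Privacy of order $\lambda$ forces $\alpha>(\lambda-1)r$, so every empty cell receives the weight of more than $\lambda-1$ records. For $2\le\lambda\le N/d$, the KL error is then at least of order $d\lambda/N$.

Many repairs are available. One can use a truncated or non-conjugate prior, replace the log loss by a bounded one, take several draws, or denoise the draw. How good can the mechanism become?

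We show that the factor $\lambda\varepsilon$ in $d\lambda/N=(\lambda\varepsilon)\,d/(N\varepsilon)$ can be reduced to its logarithm, and that no combination of these repairs does better. Clipped Laplace noise has no such factor. Hence no tuning makes posterior sampling minimax optimal for this problem in the regime we study.

### 1.1 Overview of results

We call a mechanism *Gibbs* if it post-processes a draw from an exponential mechanism whose loss is additive over records. The draw itself must be private. Our asymptotic statements assume that $\varepsilon$ is bounded and that the quantity $z$ from the abstract tends to infinity.

**§3 Privacy.** We give a Gibbs mechanism (Algorithm 1) that satisfies RDP of any order $\lambda>1$, including pure differential privacy, whenever $z\ge e^2$. For $\lambda\le N/d$, it is the Dirichlet mechanism with a different base measure and temperature.

**§4 Utility.** Algorithm 1 has expected KL error at most $(1+o(1))(d-1)\log z/(N\varepsilon)$. Our main result, Theorem 3, says that every private Gibbs mechanism has worst-case error at least $(1-o(1))\,d_*\log z/(N\varepsilon)$. Here $d_*=d-1$ under pure privacy, and $d_*=\max\{d-2,1/2\}$ under Rényi or approximate privacy. The prior, the loss and the post-processing are arbitrary.

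**§5 Comparisons.** On large alphabets, the KL divergence is not the best loss for minimizing the KL divergence. Take pure privacy with $\varepsilon\le1$ and $N=\lfloor d\log d/\varepsilon\rfloor$, and let $d\to\infty$. An unprocessed draw with the KL loss has worst-case error bounded away from zero for every base measure, while the error of Algorithm 1 tends to zero.

### 1.2 Notations

Let $d\ge2$, and let $S^{d-1}$ be the probability simplex, with vertices $e_1,\dots,e_d$. A dataset $x\in[d]^N$ has histogram $h$, and $N$ is public. A mechanism with output $Y\in S^{d-1}$ has two *risks*:

$$
R_{\rm emp}=\max_{x}\mathbb E\,D_{\rm KL}(h/N\,\|\,Y),\qquad
R_{\rm pop}=\sup_{p\in S^{d-1}}\mathbb E_{x\sim p^{N}}\,D_{\rm KL}(p\,\|\,Y).
$$

Let $\phi(u,v)=u\log(u/v)-u+v\ge0$. For $q,y\in S^{d-1}$ we have $N D_{\rm KL}(q\|y)=\sum_i\phi(Nq_i,Ny_i)$. We write $J(P,Q)=D_{\rm KL}(P\|Q)+D_{\rm KL}(Q\|P)$ and $Qf=\int f\,dQ$. Gamma distributions have unit scale.

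## 2 Background and related work

### 2.1 Privacy models

Two datasets are neighbors if one is obtained from the other by replacing a record. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(x)\in U]\le e^\varepsilon\Pr[M(x')\in U]+\delta$ for all neighbors $x,x'$ and events $U$. The case $\delta=0$ is called pure DP or $\varepsilon$-DP.

The mechanism is $(\lambda,\varepsilon)$-RDP (Mironov, 2017) if $D_\lambda(M(x)\|M(x'))\le\varepsilon$ for all neighbors, where

$$D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_P\big[(dP/dQ)^{\lambda-1}\big].$$

We identify $\lambda=\infty$ with pure DP, which implies $(\lambda,\varepsilon)$-RDP for every $\lambda$.

**Lemma 1** (Canonne et al., 2020). *Let $1<\lambda<\infty$ and $\hat\varepsilon\ge\varepsilon$. Every $(\lambda,\varepsilon)$-RDP mechanism is $(\hat\varepsilon,\delta)$-DP with $\delta=e^{-(\lambda-1)(\hat\varepsilon-\varepsilon)}/(\lambda-1)$.*

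Our results use the following parameters.

| Privacy model | $z$ | $d_*$ |
|---|---|---|
| $\varepsilon$-DP | $N\varepsilon/d$ | $d-1$ |
| $(\lambda,\varepsilon)$-RDP, $\lambda<\infty$ | $\min\{\lambda\varepsilon,\ N\varepsilon/d\}$ | $\max\{d-2,1/2\}$ |
| $(\varepsilon,\delta)$-DP, $\delta>0$ | $\min\{\log(\varepsilon/\delta),\ N\varepsilon/d\}$ | $\max\{d-2,1/2\}$ |

### 2.2 Exponential mechanisms with additive losses

**Definition 2.1.** A *Gibbs mechanism* consists of a $\sigma$-finite measure $\mu$ on a space $\Theta$, a measurable loss $\ell:[d]\times\Theta\to(-\infty,\infty]$, and a possibly randomized map from $\Theta$ to $S^{d-1}$. On input $x$, it draws $\theta$ from the distribution proportional to

$$\exp\Big(-\sum_{t=1}^N\ell(x_t,\theta)\Big)\mu(d\theta),$$

whose normalizing constant must be positive and finite. It then applies the map to $\theta$ to obtain $Y$. We say that the mechanism satisfies a privacy guarantee if $x\mapsto\theta$ does.

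All three ingredients may depend on $N$, $d$ and the privacy parameters. The class contains tempered and generalized posteriors with arbitrary priors. It contains the Gaussian mechanism on $h$, with $\ell(i,\theta)=-\theta_i/\sigma^2$. It also covers any fixed number of independent, jointly private draws, since a product of Gibbs distributions is Gibbs.

**Definition 2.2.** A *KL mechanism* is a Gibbs mechanism with $\Theta=S^{d-1}$, $Y=\theta$ and $\ell(i,y)=-r\log y_i$ for some $r>0$. Its output law is proportional to $e^{-rN D_{\rm KL}(h/N\|y)}\mu(dy)$.

The Dirichlet mechanism is the KL mechanism with $\mu=\operatorname{Dirichlet}(\alpha,\dots,\alpha)$.

### 2.3 The digamma function

If $G\sim\operatorname{Gamma}(c)$, then $\mathbb E\log G=\psi(c)$, where $\psi$ is the digamma function. We use the standard bounds

$$\log(c-\tfrac12)<\psi(c)<\log c-\frac1{2c}\qquad(c>\tfrac12).\tag{1}$$

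### 2.4 Related work

Wang et al. (2015) and Dimitrakakis et al. (2017) proved privacy guarantees for posterior sampling. Geumlek et al. (2017) expressed its Rényi divergence through the log-partition function and showed that a Beta prior limits the attainable order. We use both observations. Gohari et al. (2021) analyzed Dirichlet sampling under approximate DP. Ponnoprat (2023) supplied the RDP calibration and the KL utility bound that we start from.

Truncating a prior to obtain privacy is an established idea (Wang et al., 2015; Foulds et al., 2016). Jewson et al. (2023) bound the loss instead. Zhou and Liu (2026) give Rényi divergence formulas for categorical models with arbitrary priors, and explicit bounds for truncated ones. These works establish privacy for a given prior and loss. We optimize the risk over both.

The closest negative results known to us are those of Foulds et al. (2016) and Awan et al. (2019). They show that, for a fixed regular model or objective, the noise of the exponential mechanism has the same order as the sampling error. This is a constant-factor loss of efficiency. Theorem 3 needs no regularity, allows the mechanism to change with $N$, and gives an unbounded loss in minimax risk.

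For unrestricted mechanisms, Ye et al. (2025) showed that the private minimax KL rate under Poisson sampling is $\log(1+d/(N\varepsilon))$ for $\varepsilon\le1$, attained by clipped Laplace counts. Our lower bound for Gibbs mechanisms exceeds this rate by a factor of order $\log z$.

Our Lemma 3 is a finite-difference relative of the van Trees inequality (Bobrovsky and Zakai, 1975; Gill and Levit, 1995). Barnes et al. (2020) used that inequality for local privacy. The ingredient specific to our setting is Lemma 2, which bounds the *total* information along a line of histograms.

## 3 Main privacy mechanism

### 3.1 The truncated Dirichlet mechanism

A Dirichlet vector is a normalized vector of independent Gamma variables. We keep each variable away from zero and use nearly the Jeffreys prior. At very high orders we also divide by a second Gamma variable, which makes the loss bounded.

> **Algorithm 1: $(\lambda,\varepsilon)$-RDP truncated Dirichlet mechanism**
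>
> **Input:** A dataset $x\in[d]^N$ with histogram $h$.
>
> **Parameters:** $\lambda\in(1,\infty]$ and $\varepsilon>0$ such that $z=\varepsilon\min\{\lambda,N/d\}\ge e^2$.
>
> 1. Set $\tau=1/(4\log^2z)$, $\Lambda=\log((z+2)/\tau)$, $r=\varepsilon/(2\Lambda)$ and $\alpha=\frac12+r$.
> 2. Let $G_i\sim\operatorname{Gamma}(rh_i+\alpha)$. If $\lambda\le N/d$, let $V_i=1$. Otherwise let $zV_i\sim\operatorname{Gamma}(z+1)$. All these variables are independent.
> 3. Independently for each $i$, draw $W_i$ from the law of $G_i/V_i$ conditioned on $G_i/V_i\ge\tau$.
> 4. Output $Y=W/\sum_iW_i$.

Line 3 can be implemented by rejection sampling. Each attempt succeeds with probability at least $1/2$ (Appendix B).

### 3.2 Privacy guarantee

**Theorem 1.** *Algorithm 1 is a $(\lambda,\varepsilon)$-RDP Gibbs mechanism.*

The proof is in Appendix A.

**Remark 1.** For $\lambda\le N/d$, integrating out $\sum_iW_i$ shows that Algorithm 1 is a KL mechanism. Its base measure has density proportional to

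$$\prod_i y_i^{\alpha-1}\int_{\tau/\min_i y_i}^\infty s^{rN+d\alpha-1}e^{-s}\,ds.$$

## 4 Utility

### 4.1 Upper bound

**Theorem 2.** *(a) Both risks of Algorithm 1 are at most*

$$\frac{1}{1-1/\log z}\cdot\frac{d(\Lambda+\varepsilon+1)}{N\varepsilon}.$$

*(b) For every $\varepsilon_0>0$ and $\gamma\in(0,1)$ there is $z_0$ with the following property. In each of the three privacy models, if $\varepsilon\le\varepsilon_0$ and $z\ge z_0$, then Algorithm 1 with suitable parameters is private and satisfies*

$$\max\{R_{\rm emp},R_{\rm pop}\}\le(1+\gamma)\frac{(d-1)\log z}{N\varepsilon}.$$

The proof is in Appendix B. The bound on $R_{\rm pop}$ requires no lower bound on the probabilities $p_i$.

### 4.2 Lower bound

**Theorem 3.** *For every $\varepsilon_0>0$ and $\gamma\in(0,1)$ there is $z_0$ with the following property. In each of the three privacy models, if $\varepsilon\le\varepsilon_0$ and $z\ge z_0$, then every private Gibbs mechanism satisfies*

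$$\min\{R_{\rm emp},R_{\rm pop}\}\ge(1-\gamma)\frac{d_*\log z}{N\varepsilon}.$$

In both theorems, $z_0$ does not depend on $d$, $N$, $\lambda$ or $\delta$. For bounded $\varepsilon$ and $z\to\infty$, the optimal value of either risk over Gibbs mechanisms is therefore

$$
\frac{(1+o(1))(d-1)}{N\varepsilon}\times
\begin{cases}
\log(N\varepsilon/d)&\text{under }\varepsilon\text{-DP, for any }d\ge2,\\
\log(\lambda\varepsilon)&\text{under RDP, if }\lambda\le N/d\text{ and }d\to\infty,\\
\log\log(\varepsilon/\delta)&\text{under }(\varepsilon,\delta)\text{-DP, if }\log(\varepsilon/\delta)\le N\varepsilon/d\text{ and }d\to\infty.
\end{cases}
$$

For fixed $d$, the last two lines hold up to a factor of at most $2$.

The proof is in Appendix C. Informally, it runs as follows. Move records one at a time from one cell to another. The laws of $\theta$ form a one-parameter exponential family, so the divergences $J_k$ between consecutive laws telescope. Privacy then bounds their sum by about $\varepsilon$ over lines of length up to about $z/\varepsilon$.

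On the other hand, an error of $R/N$ in a cell with count $k$ requires $J_k$ of about $1/(2Rk)$. Summing over $1/\varepsilon\le k\le z/\varepsilon$ at both ends of the line gives $\varepsilon\gtrsim(\log z)/R$.

## 5 Comparisons and discussions

### 5.1 The Dirichlet and Laplace mechanisms

The following elementary bounds place the optimal Gibbs risk between those of two existing mechanisms. Part (b) is the empirical version of the upper bound of Ye et al. (2025).

**Proposition 4.** *(a) Let $2\le\lambda\le N/d$ and $r,\alpha>0$. If $\operatorname{Dirichlet}(rh+\alpha)$ is $(\lambda,\varepsilon)$-RDP, then both of its risks are at least $d\lambda/(9N)$.*

*(b) There is an $\varepsilon$-DP mechanism with $R_{\rm emp}\le9d/(N\varepsilon)$.*

The proof is in Appendix D. In units of $d/(N\varepsilon)$, for bounded $\varepsilon$, large $\lambda\varepsilon$ and $\lambda\le N/d$, the empirical risk is:

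- $\Omega(\lambda\varepsilon)$ for every Dirichlet mechanism;
- $\Theta(\log(\lambda\varepsilon))$ for the best KL mechanism and for the best Gibbs mechanism;
- $O(1)$ for clipped Laplace noise.

The $\sqrt{\lambda/\varepsilon}$ sample complexity in Ponnoprat (2023) is derived as $\varepsilon\to0$ with $\lambda$ fixed, so it concerns a different regime.

### 5.2 The KL loss on large alphabets

When $\lambda\le N/d$, a KL mechanism attains the optimal Gibbs rate. Under pure DP, this fails for large $d$.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, if $\varepsilon\le1$ and $N\ge Cd/\varepsilon$, every $\varepsilon$-DP KL mechanism satisfies*

$$R_{\rm emp}\ge c\min\Big\{1,\frac{d\log(N\varepsilon)}{N\varepsilon}\Big\}.$$

*Under the same assumptions, some $\varepsilon$-DP KL mechanism has $R_{\rm emp}\le Cd\log(N\varepsilon)/(N\varepsilon)$.*

The proof is in Appendix E. KL mechanisms thus pay $\log(N\varepsilon)$ where Algorithm 1 pays $\log(N\varepsilon/d)$. At $N=\lfloor d\log d/\varepsilon\rfloor$ with $d$ large, their risk is at least $c$, while that of Algorithm 1 is $O(\log\log d/\log d)$.

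## 6 Conclusion

For bounded $\varepsilon$ and large $z$, we have found the best KL risk that can be reached from the Dirichlet mechanism by changing the prior, the additive loss and the post-processing. The leading constant is exact under pure DP, and it is exact for growing alphabets under Rényi and approximate DP. For fixed $d$ in the latter two models, a gap between $\max\{d-2,1/2\}$ and $d-1$ remains.

The separation from Laplace noise is asymptotic, and it does not predict which mechanism is better at moderate parameter values. Theorem 3 also does not cover adaptively chosen draws, or a non-private draw that becomes private only after post-processing.

## A Proof of Theorem 1

We take $\theta=W$. Neighboring histograms differ by one in at most two coordinates, and the $W_i$ are independent. It therefore suffices to bound the divergence in one coordinate by $r\Lambda=\varepsilon/2$.

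### Case 1: $\lambda\le N/d$

For $c\in\mathbb R$, let $p_c$ be the density $w^{c-1}e^{-w-A(c)}$ on $[\tau,\infty)$, where $A(c)$ normalizes it. Then $W_i\sim p_{rh_i+\alpha}$, so the mechanism is Gibbs with $\ell(i,w)=-r\log w_i$.

The function $A'(c)=\mathbb E_c\log W$ is increasing and at least $\log\tau$. For $c\ge1$, integration by parts gives

$$\mathbb E_cW=c+\tau^ce^{-\tau-A(c)}\le c+\tau,$$

because $e^{A(c)}\ge\tau^{c-1}e^{-\tau}$. Truncation from below increases the mean of $\log W$. Hence Jensen's inequality and (1) give

$$\log(c-\tfrac12)\le A'(c)\le\log(c+\tau)\qquad(c\ge1).$$

Let $s\ge0$. If $c\le1$, then $A'(c+s)-A'(c)\le\log((1+s+\tau)/\tau)$. If $c\ge1$, the difference is at most $\log(2(1+s+\tau))$. Since $\tau\le1/2$,

$$A'(c+s)-A'(c)\le\log\frac{s+2}{\tau}\qquad\text{for all }c\in\mathbb R.\tag{2}$$

For $|c-c'|=r$, direct integration and the mean value theorem give

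$$
D_\lambda(p_c\|p_{c'})=\frac{A(c+(\lambda-1)(c-c'))-A(c)}{\lambda-1}-\big(A(c)-A(c')\big)
=(c-c')\big(A'(\xi)-A'(\xi')\big),
$$

where $|\xi-\xi'|\le\lambda r\le z$. By (2), this is at most $r\Lambda$.

### Case 2: $\lambda>N/d$

Now $W_i/z$ has a truncated beta prime distribution. The density of $W_i$ on $[\tau,\infty)$ is proportional to

$$\Big(\frac{w}{z+w}\Big)^{rh_i}\,w^{\alpha-1}(z+w)^{-\alpha-z-1}.$$

The mechanism is thus Gibbs with $\ell(i,w)=r\log(1+z/w_i)\in[0,r\Lambda]$. Increasing $h_i$ by one multiplies the density by $e^{-\ell(i,w)}/\mathbb E e^{-\ell(i,W)}$, which lies in $[e^{-r\Lambda},e^{r\Lambda}]$. So the mechanism is $\varepsilon$-DP. ∎

## B Proof of Theorem 2

We treat the two risks together. Let $q=h/N$ with $h$ fixed, or let $q=p$ with $h$ multinomial. Put $\beta=rN$, $\rho=1/\log z$ and $\zeta=d/(N\varepsilon)$.

In both branches of Line 2,

$$\mathbb E[1/V_i]=1,\qquad\mathbb EV_i\le2,\qquad\mathbb E\log V_i\le\zeta.$$

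Also $\mathbb EG_i=\beta q_i+\alpha$. For $q_i>0$, (1) gives

$$\mathbb E\log G_i\ge\mathbb E\log(r(h_i+1))\ge\log(\beta q_i).$$

In the population case, the last step uses Jensen's inequality and $\mathbb E[1/(h_i+1)]\le1/(Np_i)$. Together these facts give

$$\mathbb E\,\phi(\beta q_i,G_i/V_i)\le\alpha+\beta q_i\zeta.$$

Given $h$, the variable $G_i$ stochastically dominates $\operatorname{Gamma}(1/2)$. Therefore

$$\Pr[G_i/V_i<\tau\mid h]\le\mathbb E\,2\sqrt{\tau V_i/\pi}\le2\sqrt\tau=\rho\le\tfrac12.$$

So conditioning one coordinate multiplies the mean of a nonnegative function by at most $(1-\rho)^{-1}$.

**Part (a).** We have $\sum_i\phi(\beta q_i,W_i)=\beta D_{\rm KL}(q\|Y)+\phi(\beta,\sum_iW_i)$. Hence

$$\mathbb E\,D_{\rm KL}(q\|Y)\le(1-\rho)^{-1}\Big(\frac{d\alpha}{\beta}+\zeta\Big).\tag{3}$$

This is the claim, since $\alpha/\beta=(\Lambda+\varepsilon)/(N\varepsilon)$.

**Part (b).** Without the conditioning, Jensen's inequality over $V$ gives $\mathbb E\log\sum_iG_i/V_i\le\psi(\beta+d\alpha)$. The expected KL error is then at most $\psi(\beta+d\alpha)-\log\beta+\zeta$. Conditioning all $d$ coordinates and applying (1), we obtain

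$$\mathbb E\,D_{\rm KL}(q\|Y)\le(1-\rho)^{-d}\Big(\frac{d\alpha}\beta-\frac1{2(\beta+d\alpha)}+\zeta\Big).\tag{4}$$

Let $z\to\infty$ with $\varepsilon\le\varepsilon_0$. Uniformly in the other parameters,

$$\Lambda\sim\log z,\qquad \alpha\to\tfrac12,\qquad \beta/d\ge z/(2\Lambda)\to\infty,\qquad \zeta=o(d/\beta).$$

Use (3) if $d>\sqrt{\log z}$, and (4) otherwise. Either way, the risk is at most

$$(1+o(1))\frac{d-1}{2\beta}=(1+o(1))\frac{(d-1)\log z}{N\varepsilon}.$$

This proves (b) for pure DP and RDP.

For $(\varepsilon,\delta)$-DP with $\delta>0$, take $z$ from that model and $\rho=1/\log z$. Run Algorithm 1 with $\varepsilon'=(1-\rho)\varepsilon$ and $\lambda=1+\log(\varepsilon/\delta)/(\rho\varepsilon)$. Lemma 1 gives $(\varepsilon,\delta)$-DP. The algorithm's own parameter $z'$ lies in $[z/2,\ \varepsilon_0+z\log z]$, so $\log z'\sim\log z$ and the same bound follows. ∎

## C Proof of Theorem 3

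### C.1 Privacy bounds the total information on a line

Approximate DP allows rare outputs with a very large privacy loss. We remove them with a single event that serves for the whole line.

**Lemma 2.** *Let $P_1,\dots,P_n$, with $n\ge 2$, be probability measures such that $dP_{k+1}/dP_k=e^{T-c_k}$ for a real-valued function $T$ and constants $c_k$. Suppose that $P_{k+1}(U)\le e^\varepsilon P_k(U)+\delta$ for all $k$ and all events $U$. Let $0<\gamma\le1/2$ and $\delta\le\frac14\gamma^2\varepsilon e^{-n\varepsilon}$. Then there is an event $F$ with $P_k(F)\ge1-\gamma$ for all $k$, such that the measures $\tilde P_k=P_k(\cdot\mid F)$ satisfy*

$$\sum_{k=2}^{n-1}J(\tilde P_k,\tilde P_{k+1})\le(1+2\gamma)\varepsilon.$$

*Proof.* Let $U=\{T>c_1+(1+\gamma)\varepsilon\}$ and $F=U^c$. We have

$$e^{(1+\gamma)\varepsilon}P_1(U)\le P_2(U)\le e^\varepsilon P_1(U)+\delta,$$

so $P_1(U)\le\delta e^{-\varepsilon}/(\gamma\varepsilon)$. Iterating the privacy inequality gives $P_k(U)\le e^{n\varepsilon}(P_1(U)+\delta/\varepsilon)\le\gamma$. Moreover,

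$$P_1(F)-P_2(F)\le(e^\varepsilon-1)P_1(U)+\delta\le2\delta/\gamma\le\gamma\varepsilon/2.$$

Since $P_2(F)\ge1/2$, it follows that $\log(P_1(F)/P_2(F))\le\gamma\varepsilon$.

For $k\ge2$ the mean $\tilde P_kT$ is finite, because $Te^{(k-1)T}$ is bounded on $F$. The log density ratio of $\tilde P_{k+1}$ to $\tilde P_k$ is $T$ plus a constant. Hence $J(\tilde P_k,\tilde P_{k+1})=\tilde P_{k+1}T-\tilde P_kT$, and the sum equals $\tilde P_nT-\tilde P_2T$.

By the definition of $F$, we have $\tilde P_nT\le c_1+(1+\gamma)\varepsilon$. Finally,

$$0\le D_{\rm KL}(\tilde P_2\|\tilde P_1)=\tilde P_2T-c_1+\log\frac{P_1(F)}{P_2(F)}$$

gives $\tilde P_2T\ge c_1-\gamma\varepsilon$. ∎

### C.2 Accuracy needs information at every scale

For $u>0$ and $v\ge0$, define $g(u,v)=(u-v)/\max\{u,v\}\in[-1,1]$. Then

$$u\,\partial_ug(u,v)=1-|g(u,v)|,\qquad\frac{\phi(u,v)}u\ge\frac{g(u,v)^2}2.\tag{5}$$

The identity follows by differentiation. For the inequality, put $t=v/u$. The quantity $\phi/u=t-1-\log t$ is at least $(1-t)^2/2$ when $t\le1$, and at least $(\log t)^2/2\ge(1-1/t)^2/2$ when $t\ge1$.

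**Lemma 3.** *Let $2\le a<b$ be integers, and let $Q_a,\dots,Q_b$ be probability measures on $[0,\infty)$. Put*

$$\mathcal J=\sum_{k=a}^{b-1}J(Q_k,Q_{k+1}),\qquad S=\sum_{k=a}^bQ_k\big[g(k,\cdot)^2\big].$$

*If $\mathcal J\le a$, then $\log(b/a)\le3+\sqrt S\,(\sqrt{\mathcal J}+a^{-1/2})$.*

*Proof.* Write $g_k=g(k,\cdot)$, $\bar g_k=(g_k+g_{k+1})/2$, $\bar Q_k=(Q_k+Q_{k+1})/2$ and $t_k=\log(1+1/k)$. All sums below run over $a\le k<b$. We have $\sum t_k=\log(b/a)$ and $\sum t_k^2\le\sum1/(k(k+1))\le1/a$. Put $X=(\sum\bar Q_k[\bar g_k^2])^{1/2}$.

Summation by parts gives

$$Q_bg_b-Q_ag_a=\sum(Q_{k+1}-Q_k)\bar g_k+\sum\bar Q_k(g_{k+1}-g_k).\tag{6}$$

The left side is at most $2$. Apply Cauchy–Schwarz to the first sum, using the pointwise inequality $2(u-v)^2/(u+v)\le(u-v)\log(u/v)$ for the densities. This shows that the first sum has absolute value at most $X\sqrt{\mathcal J}$.

By (5), $g$ is nondecreasing in $u$ and $g_{k+1}-g_k\le t_k$. Thus $|g(u,\cdot)|\le|\bar g_k|+t_k/2$ for $u\in[k,k+1]$. Integrating the identity in (5) gives

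$$g_{k+1}-g_k\ge t_k\big(1-|\bar g_k|-t_k/2\big).$$

The second sum in (6) is therefore at least $\log(b/a)-Xa^{-1/2}-1/(2a)$. We conclude that

$$\log(b/a)\le2+\frac1{2a}+X\big(\sqrt{\mathcal J}+a^{-1/2}\big).$$

The function $\bar g_k$ is within $t_k/2$ of both $g_k$ and $g_{k+1}$. Minkowski's inequality then gives $X\le\sqrt S+\frac12a^{-1/2}$. The lemma follows, since $1/a+\frac12\sqrt{\mathcal J/a}\le1$. ∎

### C.3 Both ends of a line share one budget

Fix an $(\varepsilon,\delta)$-DP Gibbs mechanism and $0<\gamma\le1/10$. Take integers $a,b$ with

$$a\ge\max\{2,\ 2\varepsilon,\ 2/(\gamma^2\varepsilon)\},\qquad L:=\log(b/a)\ge3,\tag{7}$$

and put $B=(1-5\gamma)(L-3)^2/\varepsilon$.

Fix two cells $i\ne j$ and the counts of all other cells, leaving $n$ records for cells $i$ and $j$. Define

$$S_i=\sum_{k=a}^b\mathbb E\big[g(k,NY_i)^2\ \big|\ h_i=k,\ h_j=n-k\big],$$

and define $S_j$ by exchanging $i$ and $j$.

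**Lemma 4.** *(a) If $n\ge2b$ and $\delta\le\frac14\gamma^2\varepsilon e^{-n\varepsilon}$, then $S_i+S_j\ge4B$.*

*(b) If $n>b$ and $\delta\le\frac14\gamma^2\varepsilon e^{-b\varepsilon}$, then $S_i\ge B$.*

*Proof.* For $1\le k\le n-1$, let $P_k$ be the law of $\theta$ when $h_i=k$. Under these laws, $\ell(i,\theta)$ and $\ell(j,\theta)$ are finite almost surely. So Lemma 2 applies with $T=\ell(j,\cdot)-\ell(i,\cdot)$.

Let $\tilde S_i,\tilde S_j$ be the sums computed under $\tilde P_k$. Since $P_k\ge(1-\gamma)\tilde P_k$, we have $S_i\ge(1-\gamma)\tilde S_i$, and likewise for $j$.

Apply Lemma 3 to the laws of $NY_i$ under $\tilde P_a,\dots,\tilde P_b$, and to the laws of $NY_j$ under $\tilde P_{n-a},\dots,\tilde P_{n-b}$. As $n\ge2b$, these two sequences share no step. By data processing, their information sums satisfy $\mathcal J_i+\mathcal J_j\le(1+2\gamma)\varepsilon\le a$. Adding the two conclusions and using Cauchy–Schwarz,

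$$
2(L-3)\le\sqrt{\tilde S_i+\tilde S_j}\,\Big(\sqrt{\mathcal J_i+\mathcal J_j}+\sqrt{2/a}\Big)
\le(1+2\gamma)\sqrt{\varepsilon(\tilde S_i+\tilde S_j)}.
$$

Part (a) follows from $(1-\gamma)(1+2\gamma)^{-2}\ge1-5\gamma$.

For (b), apply Lemma 2 to $P_1,\dots,P_b$ only. One use of Lemma 3 gives $L-3\le(1+2\gamma)(\varepsilon\tilde S_i)^{1/2}$. ∎

### C.4 The hard distribution

We first prove the theorem for $(\varepsilon,\delta)$-DP with $\delta\ge0$. Constants denoted by $C$ may depend on $\gamma$ and $\varepsilon_0$, and $z$ is large in terms of these two numbers. Set

$$m=\lceil1/\gamma\rceil,\qquad a=\lceil C_0/\varepsilon\rceil,\qquad b=\lfloor z/(16m\varepsilon)\rfloor,$$

where $C_0=C_0(\gamma,\varepsilon_0)$ is large. Then (7) holds and $L\ge\log z-C$. Since $a\ge C_0/\varepsilon_0$, we can also make $a$ exceed any constant that depends only on $\gamma$.

We choose disjoint *blocks* $I\subseteq[d]$ with totals $n_I\ge2b|I|$. The case $d=2$, $\delta>0$ is deferred to C.6.

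- If $\delta=0$, use the single block $[d]$ with $n_I=N$.
- If $\delta>0$ and $d\ge3$, partition $[d-1]$ into blocks with sizes in $[m,2m)$, or use one block if $d-1<m$. Set $n_I=2b|I|$. These totals sum to at most $2bd\le N$, and cell $d$ receives the remainder.

In both cases $\sum_I(|I|-1)\ge(1-\gamma)d_*$. The condition on $\delta$ in Lemma 4(a) holds for every $n\le2n_I$. Indeed, when $\delta>0$ we have $2n_I\varepsilon\le z/2$ and $\delta\le\varepsilon e^{-z}$.

Let $\pi$ be a distribution on $[a/2,2b]$, specified below. We draw a vector $s$ with sum $N$, independently across blocks. In each block, choose one cell uniformly as the *hub*. Give the other cells independent values from $\pi$, and give the hub the rest of $n_I$.

For $R_{\rm emp}$ we set $h=s$. For $R_{\rm pop}$ we draw $h\sim\operatorname{Multinomial}(N,s/N)$. For distinct cells $i,j$ in one block, let

$$\Phi_{ij}=\mathbb E[\phi(s_i,NY_i)\mid j\text{ is the hub}].$$

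The worst-case risk is at least the average risk. Dropping the nonnegative terms of the hubs and of any cell outside the blocks, the corresponding risk $R$ satisfies

$$NR\ge\sum_I\frac1{|I|}\sum_{\{i,j\}\subseteq I}(\Phi_{ij}+\Phi_{ji}).\tag{8}$$

We will show that

$$\Phi_{ij}+\Phi_{ji}\ge\frac2\varepsilon\big((1-9\gamma)L-C\big).\tag{9}$$

### C.5 Proof of (9)

Condition on the coordinates of $s$ and $h$ outside $\{i,j\}$. Their joint law is the same whether $i$ or $j$ is the hub. Given them, the non-hub cell of the pair still has law $\pi$. They determine $\bar n=s_i+s_j\in[4b,n_I]$ and $n=h_i+h_j$, and hence also $S_i$ and $S_j$.

**Empirical risk.** Take $\pi(k)=1/(Hk)$ on the integers $a,\dots,b$, where $H\le L+1$ normalizes. By (5), $\Phi_{ij}\ge\mathbb ES_i/(2H)$. Here $n=\bar n$, so Lemma 4(a) gives $\Phi_{ij}+\Phi_{ji}\ge2B/H$. This proves (9).

**Population risk.** Take $\pi(du)=du/(Hu)$ on $[a/2,2b]$, so that $H=L+\log4$. Given $\bar n$, the count $n$ is binomial with mean $\bar n$. By Chebyshev's inequality, the event

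$$\mathcal G=\big\{|n-\bar n|\le\sqrt{\bar n/\gamma}\,\big\}$$

has probability at least $1-\gamma$. For large $z$, on $\mathcal G$ we have $2b\le n\le2n_I$ and $1-\gamma\le\bar n/(n+1)\le2$.

Work on $\mathcal G$, with $j$ as the hub. Given $s_i=u$, the probability that $h_i=k$ is

$$w_k(u)=\binom nk(u/\bar n)^k(1-u/\bar n)^{n-k}.$$

The measure $w_k(u)\,du$ on $[0,\bar n]$ is $\bar n/(n+1)$ times the law of $\bar n\cdot\operatorname{Beta}(k+1,n-k+1)$. For $a\le k\le b$, this law has mean $\bar n(k+1)/(n+2)=k+O(\sqrt{k/\gamma})$ and variance at most $4(k+1)$. So there is a constant $C_1$, depending only on $\gamma$, such that

$$(1-\gamma)^2\le\int_{|u-k|\le C_1\sqrt k}w_k(u)\,du\le2.$$

Choose $C_0$ so that $a\ge4C_1^2$. The interval of integration then lies in $[k/2,2k]\subseteq[a/2,2b]$. On it, (5) gives $|g(u,v)-g(k,v)|\le|\log(u/k)|\le2C_1/\sqrt k$, and hence

$$g(u,v)^2\ge(1-\gamma)g(k,v)^2-\frac{4C_1^2}{\gamma k}.$$

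By (5) again, the conditional mean of $\phi(s_i,NY_i)$ is at least

$$
\frac1{2H}\sum_{k=a}^b\int_{|u-k|\le C_1\sqrt k}w_k(u)\,\mathbb E\big[g(u,NY_i)^2\mid h_i=k\big]\,du
\ \ge\ \frac{(1-\gamma)^3S_i}{2H}-C.
$$

Add the same bound with $i$ and $j$ exchanged, apply Lemma 4(a), and average over $\mathcal G$. This gives $\Phi_{ij}+\Phi_{ji}\ge2(1-\gamma)^4B/H-C$. Since $\varepsilon\le\varepsilon_0$, (9) follows.

### C.6 Completing the proof

A block $I$ contains $|I|(|I|-1)/2$ pairs. So (8) and (9) give

$$NR\ge(1-\gamma)\,d_*\,\frac{(1-9\gamma)\log z-C}{\varepsilon}.\tag{10}$$

If $d=2$ and $\delta>0$, fix cell $2$ as the hub, so that $n=\bar n=N\ge4b$. Repeat C.5 for $\Phi_{12}$ alone, using Lemma 4(b), which applies because $b\varepsilon\le z/2$. This replaces $4B$ by $B$ and gives $NR\ge((1-9\gamma)L-C)/(2\varepsilon)$. Thus (10) holds with $d_*=1/2$.

Since $\gamma$ can be arbitrarily small, (10) proves the theorem for pure and approximate DP.

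Finally, suppose that the draw is $(\lambda,\varepsilon)$-RDP with $\lambda<\infty$. For large $z$ we have $(\lambda-1)\varepsilon\ge z/2\ge1$. By Lemma 1, the draw is $(\hat\varepsilon,\delta)$-DP with $\hat\varepsilon=(1+\gamma)\varepsilon$ and $\log(\hat\varepsilon/\delta)\ge\gamma z/2$. Apply the approximate DP result, with $2\varepsilon_0$ in place of $\varepsilon_0$. It gives

$$NR\ge\frac{1-\gamma}{1+\gamma}\cdot\frac{d_*\log(\gamma z/2)}{\varepsilon}$$

for large $z$. As $\gamma$ is arbitrary, the theorem follows. ∎

## D Proof of Proposition 4

**(a)** Take neighbors with $h_i=0$ and $h_i'=1$. The integral defining their Rényi divergence contains the factor $y_i^{\alpha-(\lambda-1)r-1}$, so finiteness forces $\alpha>(\lambda-1)r$. At $h=Ne_1$, which is also the data when $p=e_1$, the risk is

$$
\mathbb E[-\log Y_1]\ge-\log\mathbb EY_1=\log\Big(1+\frac{(d-1)\alpha}{rN+\alpha}\Big)
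\ge\log\Big(1+\frac{(d-1)(\lambda-1)}{N+\lambda-1}\Big).
$$

The last fraction lies in $[d\lambda/(6N),1]$. Now use $\log(1+t)\ge2t/3$ on $[0,1]$.

**(b)** Let $W_i=\max\{h_i+\xi_i,1/\varepsilon\}$ with independent $\xi_i\sim\operatorname{Laplace}(2/\varepsilon)$, and output $Y=W/\sum_iW_i$. This is $\varepsilon$-DP. We have

$$\phi(h_i,W_i)\le(h_i-W_i)^2/W_i\le\varepsilon(\xi_i^2+\varepsilon^{-2}),$$

and the right side has mean $9/\varepsilon$. As in Appendix B, $ND_{\rm KL}(h/N\|Y)\le\sum_i\phi(h_i,W_i)$. ∎

## E Proof of Theorem 5

Let $\eta=R_{\rm emp}$. For the lower bound we may assume $\eta\le1/10$. Under pure DP, all output laws have the same null sets. Since $Y_i>0$ almost surely at $h=Ne_i$, the output always lies in the interior of the simplex.

**Step 1: privacy bounds $r$.** At $h=Ne_1$ we have $\mathbb E(1-Y_1)\le\mathbb E[-\log Y_1]\le\eta$. So some $i\ne1$ has $\mathbb EY_i\le\eta/(d-1)$, and Jensen's inequality gives

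$$\mathbb E\log(Y_1/Y_i)\ge\log((d-1)/\eta)-\eta.$$

At $h=Ne_i$, the same mean is at most $\eta$.

Up to an additive constant, $r\log(y_1/y_i)$ is the log density ratio of two neighbors. It therefore lies almost surely in an interval of length $2\varepsilon$. Hence $r(\log((d-1)/\eta)-2\eta)\le2\varepsilon$, which implies

$$r\le1\qquad\text{and}\qquad r\le\frac{3\varepsilon}{\log(d/\eta)}.\tag{11}$$

**Step 2: no base measure compensates for a small $r$.** Form $\lfloor d/2\rfloor$ disjoint pairs of cells. Give them fixed totals that sum to $N$, each at least $N/d$. We may assume $N/d\ge144$. In a pair with total $n$, allow the first count $k$ to be any integer in $[n/4,3n/4]$.

On these histograms, take the prior proportional to

$$Z(h)=\int e^{-rND_{\rm KL}(h/N\|y)}\mu(dy).$$

This choice cancels the normalizing constant of the mechanism. Given $Y=y$, the law of $h$ is proportional to $e^{-rND_{\rm KL}(h/N\|y)}$, whatever $\mu$ is.

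By the chain rule, $ND_{\rm KL}(h/N\|y)$ is the sum of one term per pair and a nonnegative term that does not depend on the counts $k$. The term of a pair is

$$F(k)=nD_{\rm KL}\big(\operatorname{Ber}(k/n)\,\|\,\operatorname{Ber}(\xi)\big),$$

where $\xi$ is the first cell's share of the pair's mass under $y$. Given $y$, the count $k$ thus has weights $e^{-rF(k)}$. We claim that $\mathbb E[F(k)\mid y]\ge c\min\{1/r,n\}$.

If $\xi\notin[1/8,7/8]$, Pinsker's inequality gives $F\ge n/32$. Otherwise, Pinsker's inequality and the $\chi^2$ bound give

$$2(k-n\xi)^2/n\le F(k)\le10(k-n\xi)^2/n.$$

Put $w=\min\{\sqrt{n/r},n\}/12\ge1$, and call $k$ *near* if $|k-n\xi|<w$. There are at most $3w$ near values, each with weight at most $1$.

Suppose that an allowed value $k_0$ is near. Since $3w\le n/4$, at least $w/2$ allowed integers lie at distance between $2w$ and $3w$ from $k_0$. None of them is near, and each has weight at least $e^{-160rw^2/n}\ge e^{-2}$.

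So in all cases, $k$ is not near with probability at least $1/(1+6e^2)$. On that event $F(k)\ge2w^2/n$, which proves the claim. Summing over the pairs gives $\eta\ge c\min\{d/(rN),1\}$.

**Step 3: conclusion.** By (11), $\eta\ge c\min\{d\log(d/\eta)/(N\varepsilon),1\}$. If $\eta\ge d\log(N\varepsilon)/(N\varepsilon)$, the lower bound already holds. Otherwise $d/\eta\ge N\varepsilon/\log(N\varepsilon)\ge\sqrt{N\varepsilon}$, and it holds again.

**Upper bound.** We use the usual truncation. Let $\tau=(2N\varepsilon)^{-2}$ and $r=\varepsilon/(2\log(1/\tau))$. Draw from $\operatorname{Dirichlet}(rh+1)$ conditioned on $\min_iy_i\ge\tau$. On this set, $r\log(y_i/y_j)$ lies in an interval of length $\varepsilon$, so this KL mechanism is $\varepsilon$-DP.

Before conditioning, each $Y_i$ stochastically dominates $\operatorname{Beta}(1,rN+d-1)$. The conditioning event therefore fails with probability at most $d(rN+d)\tau\le1/2$. By (1), the unconditioned risk is at most $\psi(rN+d)-\log(rN)\le d/(rN)$. Hence

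$$R_{\rm emp}\le\frac{2d}{rN}=\frac{8d\log(2N\varepsilon)}{N\varepsilon}.\qquad∎$$
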